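\documentclass[a4paper,3p,sort&compress,final]{elsarticle}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\DeclareMathAlphabet{\mathpzc}{OT1}{pzc}{m}{it}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tA}{\mathpzc{A}}
\newcommand{\tG}{\mathpzc{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cSV}{\mathcal{SV}}

\begin{document}

\begin{frontmatter}
\title{A Waring decomposition and its orthogonal Tucker compression have the same condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dewaele, Breiding, and Vannieuwenhoven showed that orthogonal symmetric Tucker compression changes the condition number of a real Waring decomposition of order $D$ by a factor of at most $\sqrt{D}$. We give a shorter proof, which shows that the condition number does not change at all. Its only computation is a one-line identity for norms of polynomials.
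\end{abstract}
\end{frontmatter}

\section{Introduction}

A large symmetric tensor of low rank is often compressed to a small core before it is decomposed. One would like to know whether this affects the sensitivity of the summands. We compare the following two problems for a real symmetric tensor $\tA \in \RR^{n\times\dots\times n}$ of order $D$.
\begin{enumerate}
\item A \textit{Waring decomposition (WD)} writes $\tA = \tA_1 + \dots + \tA_R$ with summands on the \textit{Veronese manifold}
$\cV_{n,D} = \{\alpha\, \vb{a}^{\otimes D} \mid \alpha \in \RR\setminus\{0\},\ \vb{a} \in \RR^n \setminus \{0\}\}$.
\item Given $Q \in \RR^{n\times m}$ with orthonormal columns, a \textit{$Q$-compressed Waring decomposition ($Q$-WD)} restricts the summands to $\cW_{Q,D} = Q^{\otimes D}(\cV_{m,D})$. Thus $\tA_r = Q^{\otimes D}\tG_r$, where $\tG_1 + \dots + \tG_R$ is a WD of the core tensor in $\RR^{m\times\dots\times m}$.
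\end{enumerate}
Neither $R$ nor $m$ needs to be minimal in what follows.

Let $\cM$ be one of these manifolds and let $\Sigma$ be the map that adds $R$ points of $\cM$. If $\Sigma$ has a local inverse $\Sigma_{\mathfrak{a}}^{-1}$ at $\mathfrak{a} = (\tA_1,\dots,\tA_R)$, the \textit{condition number} \cite{Rice1966,BV2018} of this decomposition of $\tA$ is
\[
\kappa_{\cM}(\mathfrak{a}) := \lim_{\delta\to0}\ \sup_{0<\|\widetilde{\tA}-\tA\|\le\delta}
\frac{\|\Sigma_{\mathfrak{a}}^{-1}(\widetilde{\tA}) - \mathfrak{a}\|}{\|\widetilde{\tA}-\tA\|},
\]
where $\widetilde{\tA}$ ranges over the domain of $\Sigma_{\mathfrak{a}}^{-1}$ and all norms are Frobenius norms. Otherwise, $\kappa_{\cM}(\mathfrak{a}) := \infty$.

For any smooth embedded submanifold $\cM$ of a Euclidean space, Breiding and Vannieuwenhoven \cite[Theorem 1.1]{BV2018} proved that $1/\kappa_{\cM}(\mathfrak{a})$ is the $(R\dim\cM)$th largest singular value of the derivative of $\Sigma$ at $\mathfrak{a}$. This derivative adds tangent vectors. Hence, $\kappa_{\cM}(\mathfrak{a})$ is the least constant $\kappa \ge 0$ such that
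\begin{equation}
\label{eq:cond}
\sum_{r=1}^R \|t_r\|^2 \le \kappa^2\, \Bigl\|\sum_{r=1}^R t_r\Bigr\|^2
\qquad\text{for all } t_1 \in T_{\tA_1}\cM,\ \dots,\ t_R \in T_{\tA_R}\cM,
\end{equation}
and it is $\infty$ if there is no such constant. This general formula is the only result that we quote in proving the following theorem.

\begin{theorem}
\label{thm:main}
Let $D, R \ge 1$ and $\tG_1,\dots,\tG_R \in \cV_{m,D}$. If $Q \in \RR^{n\times m}$ has orthonormal columns and $\tA_r = Q^{\otimes D}\tG_r$ for all $r$, then
\[
\kappa_{\cW_{Q,D}}(\tA_1,\dots,\tA_R) = \kappa_{\cV_{n,D}}(\tA_1,\dots,\tA_R) = \kappa_{\cV_{m,D}}(\tG_1,\dots,\tG_R),
\]
where the value $\infty$ is allowed.
\end{theorem}

This contains both parts of the main theorem of Dewaele, Breiding, and Vannieuwenhoven \cite[Theorem 1.1]{DBV}. With the arguments suppressed, their first part reads
\[
\kappa_{\cW_{Q,D}} \le \kappa_{\cV_{n,D}} \le \sqrt{D}\,\kappa_{\cV_{m,D}} = \sqrt{D}\,\kappa_{\cW_{Q,D}},
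\]
and Theorem~\ref{thm:main} replaces $\sqrt{D}$ by $1$. Their second part says that $\kappa_{\cV_{n,D}}(\tA_1,\dots,\tA_R)$ has the same value for all $n>m$ and all $Q$. This is now immediate, because $\kappa_{\cV_{m,D}}(\tG_1,\dots,\tG_R)$ involves neither $n$ nor $Q$.

In \cite{DBV}, the equality $\kappa_{\cW_{Q,D}} = \kappa_{\cV_{n,D}}$ for general $R$ appears only as a consequence of a conjecture: for $D\ge3$, a WD should keep its condition number when viewed as a canonical polyadic decomposition (CPD), whose summands need not be symmetric. We neither use nor prove that conjecture. A small practical consequence of the equality is that the algorithm in \cite[Section 1]{DBV} can skip its second step, which pads the compressed vectors with a zero.

The only earlier proof of the $\sqrt{D}$ bound that we know is the one in \cite{DBV}, which builds on the same authors' invariance theorem for nonsymmetric decompositions \cite{DBVTucker}. It also starts from \cite[Theorem 1.1]{BV2018}. We keep its idea of splitting tangent vectors into a part inside the compressed space and a part orthogonal to it, and of comparing the latter with tangent vectors of the core. In \cite{DBV}, this comparison takes explicit orthonormal bases of the tangent spaces, a block Gram matrix, three auxiliary matrices, a singular value lemma from \cite{DBVTucker}, and a triangle inequality. Here, it consists of adding $m$ instances of \eqref{eq:cond}.

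Two other ingredients have precedents. The qualitative statement that extra variables do not affect the linear independence of tangent spaces to the Veronese variety is proved by Chiantini and Gesmundo \cite[Lemma 5.2]{CG} and by Ballico and Brambilla \cite[Proposition 3.2]{BB}. Our argument quantifies an observation behind the former proof: multiplying a linear relation among $(D-1)$th powers by a linear form gives a relation among tangent vectors. The norm identity \eqref{eq:identity} below is a standard property of the Bombieri norm \cite{BBEM}; it follows, for instance, from Reznick's formula for the norm of a product \cite{Reznick}. We verify it directly.

\section{Condition number of a compressed WD}
\label{sec:proof}

The idea is to view decompression as adding variables to a polynomial. In squared norm, multiplying by a new variable has the same effect, up to a constant, as multiplying by each old variable and summing. The constant appears on both sides of \eqref{eq:cond} and cancels.

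As usual, we identify a symmetric tensor $\tA$ with the form $\langle \tA, \vb{x}^{\otimes D}\rangle$ of degree $D$. A point of the Veronese manifold becomes $\alpha L^D$ with $L$ a nonzero linear form. By the product rule, its tangent space consists of the forms $L^{D-1}M$ with $M$ linear. The tensor of a monomial $\vb{x}^\beta$ has $D!/\beta!$ nonzero entries, each equal to $\beta!/D!$, where $\beta! = \prod_i \beta_i!$. Distinct monomials occupy disjoint sets of entries. So the monomials are orthogonal and $\|\vb{x}^\beta\|^2 = \beta!/D!$. Consequently, if $f = \sum_\beta c_\beta \vb{x}^\beta$ is a form of degree $D-1$ in $x_1,\dots,x_m$ and $y$ is a further variable, then
\begin{equation}
\label{eq:identity}
\sum_{i=1}^m \|x_i f\|^2
= \sum_\beta c_\beta^2\, \frac{\beta!}{D!} \sum_{i=1}^m (\beta_i+1)
= (D-1+m)\, \|y f\|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
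Put $\kappa := \kappa_{\cV_{m,D}}(\tG_1,\dots,\tG_R)$. By \eqref{eq:cond}, linear isometries preserve condition numbers, and enlarging the manifold cannot decrease them. Hence $\kappa = \kappa_{\cW_{Q,D}}(\mathfrak{a}) \le \kappa_{\cV_{n,D}}(\mathfrak{a})$. For the reverse inequality, we may assume $\kappa<\infty$ and, after an orthogonal change of basis of $\RR^n$, that $Q = [I_m \quad 0]^T$. Then $\tG_r$ and $\tA_r$ are the same form $\alpha_r L_r^D$, regarded in $m$ and in $n$ variables. Adding one variable at a time, it suffices to treat $n = m+1$. Call the new variable $y$.

An arbitrary tangent vector to $\cV_{m+1,D}$ at $\tA_r$ is $t_r + y f_r$, where $t_r \in T_{\tG_r}\cV_{m,D}$ and $f_r$ is a scalar multiple of $L_r^{D-1}$. For each $i \le m$, the form $x_i f_r$ also lies in $T_{\tG_r}\cV_{m,D}$. So \eqref{eq:cond} gives
\begin{equation}
\label{eq:old}
\sum_r \|t_r\|^2 \le \kappa^2\, \Bigl\|\sum_r t_r\Bigr\|^2
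\qquad\text{and}\qquad
\sum_r \|x_i f_r\|^2 \le \kappa^2\, \Bigl\|x_i \sum_r f_r\Bigr\|^2.
\end{equation}
Sum the second inequality over $i = 1,\dots,m$, apply \eqref{eq:identity} on both sides, and cancel $D-1+m$ to get
\begin{equation}
\label{eq:new}
\sum_r \|y f_r\|^2 \le \kappa^2\, \Bigl\|y \sum_r f_r\Bigr\|^2.
\end{equation}
Forms that do not involve $y$ are orthogonal to multiples of $y$. Adding \eqref{eq:new} to the first inequality in \eqref{eq:old} therefore yields
\[
\sum_r \|t_r + y f_r\|^2 \le \kappa^2\, \Bigl\|\sum_r (t_r + y f_r)\Bigr\|^2.
\]
By \eqref{eq:cond}, this means that $\kappa_{\cV_{m+1,D}}(\mathfrak{a}) \le \kappa$.
\end{proof}

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{The condition number of a compressed partially symmetric decomposition}

The same argument applies to partially symmetric tensors. For tuples of positive integers $\vb{n} = (n_1,\dots,n_K)$ and $\vb{d} = (d_1,\dots,d_K)$, the \textit{Segre--Veronese manifold} $\cSV_{\vb{n},\vb{d}}$ consists of the nonzero tensors $\alpha\, \vb{a}_1^{\otimes d_1}\otimes\dots\otimes\vb{a}_K^{\otimes d_K}$ with $\alpha\in\RR$ and $\vb{a}_k \in \RR^{n_k}$.

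\begin{theorem}
\label{thm:partial}
Let $\tG_1,\dots,\tG_R \in \cSV_{\vb{m},\vb{d}}$. If each $Q_k \in \RR^{n_k\times m_k}$ has orthonormal columns and $\tA_r = (Q_1^{\otimes d_1}\otimes\dots\otimes Q_K^{\otimes d_K})\,\tG_r$ for all $r$, then
\[
\kappa_{\cSV_{\vb{n},\vb{d}}}(\tA_1,\dots,\tA_R) = \kappa_{\cSV_{\vb{m},\vb{d}}}(\tG_1,\dots,\tG_R).
\]
\end{theorem}

\begin{remark}
This removes the factor $\sqrt{\max_k d_k}$ from the theorem in the appendix of \cite{DBV}. Taking every $d_k = 1$ recovers the CPD case of \cite[Theorem 5.1]{DBVTucker}.
\end{remark}

\begin{proof}
Identify partially symmetric tensors with forms of multidegree $\vb{d}$ in $K$ groups of variables. The monomials are tensor products of those in Section~\ref{sec:proof}. They are therefore orthogonal, and the one with exponent vectors $\beta^{(1)},\dots,\beta^{(K)}$ has squared norm $\prod_k \beta^{(k)}!/d_k!$. A point of the Segre--Veronese manifold is a product $P = \alpha L_1^{d_1}\cdots L_K^{d_K}$, and its tangent vectors are the forms $\sum_k (P/L_k) M_k$. Here $L_k$ and $M_k$ are linear in the $k$th group.

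Let $\kappa$ be the right-hand side of the claimed equality. By isometry and inclusion, the left-hand side is at least $\kappa$. For the reverse inequality we may assume, as before, that $\kappa<\infty$ and that a single variable $y$ is added to a single group. Let this be the $k$th group, with variables $x_1,\dots,x_{m_k}$. For a form $f$ in the old variables, of degree $d_k-1$ in this group and degree $d_j$ in each group $j\ne k$, the computation in \eqref{eq:identity} gives
\[
\sum_{i=1}^{m_k} \|x_i f\|^2 = (d_k-1+m_k)\,\|y f\|^2,
\]
since the other groups contribute the same factor to both sides for each monomial of $f$.

Write $\tG_r = \alpha_r L_{r,1}^{d_1}\cdots L_{r,K}^{d_K}$. A tangent vector at $\tA_r$ is $t_r + y f_r$, where $t_r \in T_{\tG_r}\cSV_{\vb{m},\vb{d}}$ and $f_r$ is a scalar multiple of $\tG_r/L_{r,k}$. Each $x_i f_r$ also lies in $T_{\tG_r}\cSV_{\vb{m},\vb{d}}$, so \eqref{eq:old} holds. Summing over $i$ gives \eqref{eq:new}, and orthogonality gives
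$\sum_r \|t_r + y f_r\|^2 \le \kappa^2 \|\sum_r (t_r + y f_r)\|^2$. The claim follows from \eqref{eq:cond}.
\end{proof}

\end{document}
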